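# Per-Packet Reliability Limit for URLLC: With Acknowledgements and Long Deadlines, a Single Cell Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultra-reliable, low-latency communications (URLLC) require every packet to meet its deadline with high probability. Meng, Zhang and Gross pursued such Probabilistic Per-packet Real-time Communications (PPRC) guarantees in multi-cell networks by reserving a fixed number of transmissions per packet. We determine how far the guarantee can be improved under a one-hop load bound, assuming known periodic arrivals, independent losses, per-slot acknowledgements and long deadlines. Suppose that there are $N$ channels, links have reliability $p$, and the reciprocal deadlines in each closed interference neighborhood sum to at most $rN$, for fixed $0<r<p<1$. If the shortest deadline $D$ satisfies $D/\ln(2N)\to\infty$, the best miss probability that can be guaranteed over all such networks is
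$$\exp\{-(d(r\|p)+o(1))ND\},$$
where $d$ is the binary divergence. This is the exponent of one synchronous cell, and we achieve it on every conflict graph with arbitrary periods and offsets. We also find the exact exponent of that cell when $D$ is proportional to $\ln N$. It is strictly smaller, so the deadline condition cannot be relaxed.

**Index Terms:** URLLC, per-packet real-time guarantee, conflict graph, error exponent, lower bound.

## I. Introduction

Industrial control and extended reality depend on the timely delivery of individual packets. Chen et al. [2] formalized this need as the PPRC guarantee. Meng, Zhang and Gross [1] extended it to multiple cells and channels, and proposed the local-deadline-partition (LDP) algorithm with a local schedulability test.

The approach of [1] converts each reliability requirement into a fixed number of reserved transmissions. This places a ceiling on reliability. In a cell that carries $r$ packets per slot per channel, some packet gets at most $1/r$ transmissions. It fails with probability at least $(1-p)^{1/r}$, however long its deadline is.

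Acknowledgements remove this ceiling in a single cell, because a missed deadline then requires a long busy interval with unusually few successes. That argument breaks down across cells. The neighbors of a link can be held back by links that it never hears, and then compete with it all at once. Moreover, at a fixed load the number of neighbors can grow with the deadlines. It is therefore unclear how much reliability survives in a general network.

**Contributions.** With independent losses and per-slot acknowledgements, we obtain the following results.

- We construct balanced-rank (BR) scheduling and a closed-form one-hop test for it. The guarantee covers deadlines of at least $C\ln(2N)$ slots, where $C$ does not depend on the topology, periods or offsets (Theorem 1).
- We prove a lower bound on the miss probability of every policy in a synchronous cell. It gives the exact exponent of that cell whenever $D\to\infty$ and $(\ln N)/D$ has a finite limit (Theorem 2).
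- We conclude that the single-cell exponent is the exact worst-case exponent when $D/\ln(2N)\to\infty$, also for any fixed mix of link reliabilities (Theorem 3).
- In the reservation model of [1], which needs no feedback, one-hop work density $(1-\eta)N$ is schedulable on every graph once $ND$ is large (Corollary 1). LDP can fail at arbitrarily small density (Proposition 1).

Section II reviews related work and Section III defines the problem. Section IV states the results, Section V evaluates the exponents, and Section VI concludes. The appendices contain the proofs.

## II. Related Work

### A. Real-time computing and packet scheduling

Liu and Layland [3] proved that one processor can serve periodic tasks up to utilization one. On a conflict graph, rounding rates to powers of two as in pinwheel scheduling [4], and then assigning residue classes greedily, handles one-hop density $N/2$. Corollary 1 raises this to the asymptotically optimal value $N$.

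We borrow several techniques. Andrews et al. [5] obtained per-packet guarantees in wired networks from random delays and the Lovász local lemma. Our backward walk is a delay-sequence argument in the style of Ranade [6], and our test uses effective bandwidths [7]. We construct ranks by the partial resampling method of Harris and Srinivasan [8]. The adversary in our lower bound resembles those for parallel selection [9].

### B. Real-time communications in wireless networks

One-hop load conditions are known to ensure stability under maximal scheduling [10] and the completion of a single batch (see [11]). Work on timely throughput controls long-run delivery ratios [12], [13]. Jones and Modiano [14] treat hard deadlines over reliable links. Anand and de Veciana [15] dimension a single cell whose retransmissions share spectrum.

Two earlier exponent results are closest to ours. Zhao and Lin [16] bound queue-overflow exponents of a distributed scheduler in a fixed network as the overflow threshold grows. The quantity $d(r\|p)$ is the classical sphere-packing exponent of the erasure channel, which also limits block codes with feedback (see Sahai [17]). Our lower bound for $D\gg\ln N$ is that classical argument. To our knowledge, its achievability uniformly over conflict graphs and heterogeneous periods is new, as is the exact exponent for $D$ proportional to $\ln N$.

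## III. System Model and Problem Definition

### A. Network and interference model

As in [1], the links are the vertices of a finite conflict graph. Let $M_i$ be the set of links interfering with link $i$, and let $\Gamma_i=M_i\cup\{i\}$. There are $N$ channels and slots $0,1,2,\dots$. Interfering links cannot use the same channel in the same slot. A link may use several channels at once, and each transmission carries one packet.

A transmission on link $i$ succeeds with probability $p_i$. We assume that all outcomes are independent and are known at the end of their slot. A *policy* may be centralized and randomized, but it chooses the transmissions of a slot before seeing their outcomes.

### B. PPRC traffic model

Link $i$ generates a packet every $T_i$ slots, starting at an arbitrary known offset. A packet $j$ arriving at slot $a_j$ has the window $[a_j,a_j+D_i)$, where $D_i\le T_i$. All time intervals are sets of integers. A packet is *pending* from its arrival until it is delivered or its window ends. The PPRC requirement is that each packet of link $i$ is delivered in its window with probability at least $S_i$.

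Let $J_i$ be the set of packets of the links in $\Gamma_i$. We give each packet its own sequence of transmission outcomes and write $G_j$ for the index of its first success. The $G_j$ are independent geometric variables.

The *reservation model* of [1] instead asks for $X_i=\lceil\log_{1-p_i}(1-S_i)\rceil$ transmissions in every window. The work density of link $i$ is $X_i/D_i$.

### C. PPRC reliability problem

**Definition 1 (Worst-Case Miss Probability).** The *one-hop load* of link $i$ is $N^{-1}\sum_{l\in\Gamma_i}1/D_l$. The *optimal miss probability* of a network is the infimum, over policies, of the supremum of its packets' miss probabilities. Let $\varepsilon^*(r,N,D)$ be the supremum of this quantity over networks with $N$ channels, link reliability $p$, one-hop loads at most $r$, and deadlines at least $D$.

One such network is the *synchronous cell*: $\lfloor rND\rfloor$ mutually interfering links with $T_i=D_i=D$ and offset zero. Our problem is to find the exponent of $\varepsilon^*$. We write
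$$d(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad \lambda=d(0\|p)=\ln\frac1{1-p}.$$

## IV. URLLC Scheduling with the Optimal Per-Packet Exponent

### A. Overview

Lemma 3 and Theorem 3 of [1] would imply that LDP serves all reservations whenever every one-hop work density is at most $N$. We cannot build on that claim, because a fractional local demand can occupy a whole slot.

**Proposition 1.** *For every integer $k\ge4$, there is a one-channel network of mutually interfering links, with all deadlines at least $k$ and total work density $4/k$, in which LDP gives some packets no transmission.*

*Proof.* See Appendix A.

BR scheduling instead gives each packet a fixed priority, called its rank, which is a slot in its window. Ranks are spread evenly in every neighborhood, even when arrivals are simultaneous. A missed deadline can then be traced backward through a sequence of neighborhoods, whose demands add up like those of one busy interval.

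### B. Balanced-rank (BR) scheduling

Fix constants $0<\eta<\theta\le Y$, and choose $\delta\in(0,1/2]$ such that
$$\theta\big((1-\delta)^{-3}-1\big)+2\delta\le\eta/4. \tag{1}$$

**Definition 2 (Effective Demand).** For a packet $j$ of link $l$, let
$$\Lambda_j=\Lambda_l=\Lambda(p_l,\theta)=\ln\mathbb E e^{\theta G_j}=\ln\frac{p_le^\theta}{1-(1-p_l)e^\theta}.$$

Note that $\Lambda_l\ge\theta$. Throughout Sections IV-B and IV-C, we assume that every $\Lambda_l$ is finite and at most $Y$.

The rank $v_j$ of a packet $j$ of link $l$ is an element of
$$V_j=[\,a_j+\lfloor\delta D_l\rfloor,\ a_j+D_l\,).$$
A packet may transmit from its arrival onward, whatever its rank.

**Algorithm 1 (BR scheduling in one slot).**

1. Process the pending packets in increasing order of rank, breaking ties by link ID.
2. Call a channel *free* for a packet if no previously processed packet of an interfering link has taken it.
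3. A packet with $f$ failed transmissions so far takes $1+\lfloor\delta f\rfloor$ free channels, or all of them if there are fewer.

A slot is *short* for a pending packet if the packet leaves a free channel untaken. Step 3 limits both wasted transmissions and short slots.

**Lemma 1.** *Packet $j$ makes at most $(1+\delta)G_j$ transmissions and has at most $R=2+\log_{1+\delta}(N/\delta)$ short slots.*

*Proof.* See Appendix B.

### C. PPRC schedulability test

We allow random ranks, independent of each other and of the transmission outcomes. Deterministic ranks are a special case. For a set $I$ of slots, put
$$\pi_j(I)=\Pr(v_j\in I),\qquad \psi_j(I)=\ln\big(1+\pi_j(I)(e^{\Lambda_j}-1)\big).$$

**Definition 3 (Balanced Ranks).** The ranks are *$(\mu,B)$-balanced* if, for every link $i$ and finite interval $I$,
$$\sum_{j\in J_i}\psi_j(I)\le N\big((\mu_i+\eta/4)|I|+\delta^2D_i+B\big). \tag{2}$$

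**Lemma 2.** *There is $B=B(\eta,\theta,Y)>0$ such that the following hold whenever all $\mu_i\le\theta-\eta$.*

*(a) For $\mu_i=N^{-1}\sum_{l\in\Gamma_i}\Lambda_l/D_l$, deterministic $(\mu,B)$-balanced ranks exist. For $n$ links and the windows contained in the first $L$ slots, they can be found in at most $nL^2$ resampling steps in expectation.*

*(b) For $\mu_i=N^{-1}\sum_{l\in\Gamma_i}(e^{\Lambda_l}-1)/D_l$, independent uniform ranks are $(\mu,B)$-balanced.*

*Proof.* See Appendix C.

**Lemma 3.** *There is $C=C(\eta,\theta,Y,B)$ with the following property. Suppose that the ranks are $(\mu,B)$-balanced and $0\le\mu_l\le\theta-\eta$ for all $l$. Under BR scheduling, each packet of each link $i$ with $D_i\ge C\ln(2N)$ misses its deadline with probability at most*
$$\exp\{-(\theta-\mu_i-\eta)ND_i\}. \tag{3}$$

*Proof.* See Appendix D.

**Theorem 1 (Schedulability Condition).** *There is $C=C(\eta,\theta,Y)$ such that BR scheduling, with the ranks of Lemma 2(a), meets all PPRC requirements if every link $i$ satisfies $\Lambda_i\le Y$, $D_i\ge C\ln(2N)$ and*
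$$\sum_{l\in\Gamma_i}\frac{\Lambda_l}{D_l}+\frac1{D_i}\ln\frac1{1-S_i}\le(\theta-\eta)N. \tag{4}$$
*The same holds for independent uniform ranks if $\Lambda_l$ is replaced by $e^{\Lambda_l}-1$ in (4).*

*Proof.* Condition (4) gives $\mu_i\le\theta-\eta$ and makes (3) at most $1-S_i$. Apply Lemmas 2 and 3. ∎

The reliability requirements of the neighbors do not appear in (4). Each link pays for its own requirement once, whereas a reservation is charged to every neighborhood that contains it.

The same lemmas apply to the reservation model.

**Corollary 1 (Reservation Threshold).** *For every $\eta\in(0,1)$ there is $C$ such that, on any conflict graph, all reservations can be served if $\sum_{l\in\Gamma_i}X_l/D_l\le(1-\eta)N$ and $ND_i\ge C$ for all $i$. The factor $1-\eta$ cannot be replaced by any constant above one.*

*Proof.* See Appendix E.

### D. Optimality analysis

We now bound what any policy can achieve. Two events can defeat a policy. There may be too few successes overall, or the feedback rounds may run out before the channels can be concentrated on the last undelivered packets. Define
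$$E(r,\tau)=\min_{0\le b\le1-r/p}\Big\{(1-b)\,d\Big(\frac r{1-b}\Big\|\,p\Big)+b\lambda e^{-\tau/b}\Big\}, \tag{5}$$
where the last term is zero at $b=0$. Here $b$ is the fraction of the window spent on the second event.

**Theorem 2 (Exponent of a Synchronous Cell).** *Fix $0<r<p<1$. Let $D\to\infty$ with $(\ln N)/D\to\tau\in[0,\infty)$. The optimal miss probability of the synchronous cell is*
$$\exp\{-(E(r,\tau)+o(1))ND\}.$$
*Moreover, $E(r,0)=d(r\|p)$, and $E(r,\tau)<d(r\|p)$ for every $\tau>0$.*

*Proof.* See Appendix F.

**Theorem 3 (Worst-Case Exponent).**

*(a) Under the assumptions of Theorem 2,*
$$\frac1{ND}\ln\frac1{\varepsilon^*(r,N,D)}\longrightarrow d(r\|p)\quad\text{if and only if}\quad\tau=0.$$

*(b) Fix finitely many reliabilities $p_s\in(0,1)$ and loads $r_s>0$ with $\sum_s r_s/p_s<1$. Consider instead the networks whose links have these reliabilities, with type $s$ contributing at most $r_s$ to each one-hop load. If $D/\ln(2N)\to\infty$, their worst-case exponent is*
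$$\max_{\theta>0}\Big\{\theta-\sum_s r_s\Lambda(p_s,\theta)\Big\}. \tag{6}$$

*Proof.* See Appendix G.

In terms of capacity, fix $N$ and a common requirement $S<1$. For long deadlines, every one-hop load $r<p$ is supportable on every graph. Counting expected successes shows that no policy supports $r>p/S$ in the synchronous cell. Reservations stop at $r=1/X$ there.

### E. Remarks: implementation strategies

Algorithm 1 needs only one-hop messages, since a link can decide once its earlier-ranked neighbors have decided. We do not charge airtime for this signaling.

The ranks of Lemma 2(a) are computed in advance. The procedure repeatedly finds a violated inequality (2) and redraws a random subset of the ranks that contribute to it.

Uniform ranks need no preparation. They still give a positive exponent for every $r<p$, because $(e^{\Lambda(p,\theta)}-1)/\theta\to1/p$ as $\theta\to0$.

## V. Numerical Study

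The table evaluates the limiting formulas at $p=0.99$, the reliability used in [1]. It is not a simulation.

| Load $r$ | Miss-probability floor for reservations in a cell | Exponent guaranteed by uniform ranks | Optimal exponent $d(r\Vert p)$ |
|---|---|---|---|
| 0.2 | $10^{-10}$ | 0.77 | 3.19 |
| 0.5 | $10^{-4}$ | 0.18 | 1.61 |
| 0.8 | $10^{-2.5}$ | 0.02 | 0.43 |

For $S=1-10^{-9}$, the limiting supportable load rises from $0.2$ to $0.99$. Our constant $C$ is large, so the theorems give no guarantee at the deadlines of 6 to 18 slots simulated in [1].

## VI. Concluding Remarks

With independent losses, per-slot acknowledgements and deadlines much longer than $\ln(2N)$, one synchronous cell has the worst reliability exponent among all networks of a given one-hop load. Particular networks may do better than this worst case. It remains open whether $E(r,\tau)$ is achievable on every network when $\tau>0$, and whether one-hop work density exactly $N$ always suffices for reservations.

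## Appendix A: Proof of Proposition 1

In a clique, LDP partitions time at all arrivals and deadlines. At the start of a part, a link's local demand is its remaining work, times the length of the part, divided by the time to its deadline. With one channel, each slot goes to a link of largest local demand, and that demand drops by one.

Take the following links, all with $T=D$ and offset zero:

- one link with $(D,X)=(k,1)$;
- $k$ heavy links with $(D,X)=(2k^5,4k^3)$;
- $2k^2$ light links with $(D,X)=(2k^3,1)$.

The total density is $1/k+2/k+1/k$, and every part has length $k$.

Consider a part starting at $t<2k^3-k^2$. Each heavy link has at least $2k^3$ work left, so its local demand is at least $1/k$. Each light link has local demand at most $k/(2k^3-t)<1/k$. At every slot of the part, some heavy link has not yet been served in that part, so no light link is chosen.

Only $k^2$ slots therefore remain for the first packets of the $2k^2$ light links. ∎

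## Appendix B: Proof of Lemma 1

Before its last transmitting slot, packet $j$ has made $f\le G_j-1$ transmissions. Its total is thus at most $f+1+\delta f\le(1+\delta)G_j$.

In a short slot, the packet takes exactly $1+\lfloor\delta f\rfloor<N$ channels, so $f<N/\delta$. If it remains pending, its failure count becomes at least $\max\{1,(1+\delta)f\}$. At its $s$-th short slot, for $s\ge2$, we therefore have $(1+\delta)^{s-2}\le f<N/\delta$. Hence $s\le R$. ∎

## Appendix C: Proof of Lemma 2

In this appendix, $\pi_j$ is the uniform distribution on $V_j$. The windows of a link $l$ are disjoint and $|V_j|\ge(1-\delta)D_l$, so
$$\sum_{j\text{ of link }l}\pi_j(I)\le\frac{|I|}{(1-\delta)D_l}. \tag{7}$$
Part (b) follows from (7), (1) and $\ln(1+x)\le x$.

For part (a), we use the following special case of [8, Theorem 2.6(b), arXiv version].

> Take finitely many independent variables with finite ranges. A *pattern* is a nonempty partial assignment, and some patterns are declared bad. Let $Q$ map patterns to $[0,1]$. Suppose that every bad pattern $\Phi$ satisfies $\sum_{F\subseteq\Phi}Q(F)\ge1$, and that any two of its subpatterns with positive $Q$ share a variable. Suppose that $w\ge0$ vanishes where $Q$ does, and that for all $F$,
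> $$w(F)\ge\Pr(F)\,Q(F)\prod_{F'\text{ sharing a variable with }F}(1+w(F')). \tag{8}$$
> Sample all variables. While a bad pattern $\Phi$ holds, choose $F\subseteq\Phi$ with probability proportional to $Q(F)$ and resample its variables. The expected number of resampling steps is at most $\sum_Fw(F)$.

**Patterns.** Keep the packets whose windows lie in $[0,L)$. For each constraint $c=(i,I)$ with $I\subseteq[0,L)$, let $\kappa_c$ be the right side of (2), and introduce a dummy variable $z_c$ with a single value.

A pattern of *type $c$* assigns $z_c$, and assigns ranks in $I$ to a possibly empty set $A\subseteq J_i$. It is bad if $\sum_{j\in A}\Lambda_j>\kappa_c$. For deterministic ranks, $\psi_j(I)=\Lambda_j\mathbf 1[v_j\in I]$. Thus avoiding all bad patterns gives (2).

Let $\gamma=\delta/Y$. Since $e^\delta\le1/(1-\delta)\le2$,
$$e^{\gamma\Lambda_j}-1\le\min\{1,\ \gamma\Lambda_j/(1-\delta)\}. \tag{9}$$
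For a pattern $F$ of type $c$, which has $|F|=|A|+1$ variables, set
$$Q(F)=e^{-\gamma\kappa_c}\prod_{j\in A}(e^{\gamma\Lambda_j}-1),\qquad w(F)=\frac{\Pr(F)\,Q(F)}{(1-\delta)^{|F|}}.$$
Set both to zero on all other patterns. For a bad pattern of type $c$, the sum of $Q$ over its subpatterns is $\exp\{\gamma(\sum_{j\in A}\Lambda_j-\kappa_c)\}\ge1$. All of its subpatterns with positive $Q$ contain $z_c$.

**Verifying (8).** By (7), (9) and (1), the total weight $w_c$ of the patterns of type $c$ satisfies
$$
\begin{aligned}
w_c&=\frac{e^{-\gamma\kappa_c}}{1-\delta}\prod_{j\in J_i}\Big(1+\frac{\pi_j(I)(e^{\gamma\Lambda_j}-1)}{1-\delta}\Big)\\
&\le2\exp\Big\{-\gamma\kappa_c+\frac{\gamma\mu_iN|I|}{(1-\delta)^3}\Big\}
\le2e^{-\gamma N(\delta|I|+\delta^2D_i+B)}.
\end{aligned}
$$

Fix a packet $j$ of link $l$. The patterns of type $c$ that involve $j$ have total weight at most $2\pi_j(I)w_c$, and they exist only for $i\in\Gamma_l$. The sum of $\pi_j(I)$ over intervals of length $s$ is at most $s$. Also, $e^{-x}\le1/x$ and $\Lambda_i\ge\theta$ give
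$$\sum_{i\in\Gamma_l}e^{-\gamma\delta^2ND_i}\le\frac1{\gamma\delta^2}\sum_{i\in\Gamma_l}\frac1{ND_i}\le\frac{\mu_l}{\gamma\delta^2\theta}\le\frac1{\gamma\delta^2}.$$
This step removes all dependence on the degree. The total weight of the patterns involving $j$ is at most
$$\frac{4e^{-\gamma B}}{\gamma\delta^2}\sum_{s\ge1}se^{-\gamma\delta s}.$$

Choose $B$ so that both this quantity and $2e^{-\gamma B}$ are at most $\delta$. Each variable is then involved in patterns of total weight at most $\delta$. The product in (8) is at most $e^{\delta|F|}\le(1-\delta)^{-|F|}$, so (8) holds. The expected number of steps is at most $\sum_cw_c\le nL^2$.

**Infinite horizon.** Each packet has finitely many possible ranks, and each inequality (2) involves finitely many packets. A diagonal subsequence of the solutions as $L\to\infty$ therefore gives balanced ranks for all packets. ∎

## Appendix D: Proof of Lemma 3

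Fix a packet $j_0$ of link $i$. Let $H$ be a positive integer, to be chosen in Step 4.

A *walk* is a sequence $(j_k,u_k)_{k=0}^m$ of packets and ranks $u_k\in V_{j_k}$ with the following property. Writing $i_k$ and $a_k$ for the link and arrival slot of $j_k$,
$$j_k\in J_{i_{k-1}}\quad\text{and}\quad u_k<a_{k-1}-H\qquad(1\le k\le m).$$
Put $a_{-1}=a_0+D_i$ and $u_{m+1}=a_m-H$. For $0\le k\le m$, define
$$\ell_k=a_{k-1}-a_k,\qquad I_k=[u_{k+1},u_k],\qquad \beta_k=\delta\ell_k+B.$$

We have $\ell_0=D_i$. For $k\ge1$, the inequality $u_k\ge a_k+\lfloor\delta D_{i_k}\rfloor$ gives $\ell_k\ge H+\delta D_{i_k}$. Hence the packets of a walk are distinct, and
$$\delta^2D_{i_k}+B\le\beta_k\qquad(0\le k\le m). \tag{10}$$
For each packet $j$, let $U_j$ be the union of the intervals $I_k$ with $j\in J_{i_k}$.

**Step 1: a miss produces a walk.** We claim that if $j_0$ misses its deadline, then some walk satisfies
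$$v_{j_k}=u_k\ \ (0\le k\le m),\qquad \sum_jG_j\mathbf 1[v_j\in U_j]\ge\frac N{1+\delta}\sum_{k=0}^m(\ell_k-R). \tag{11}$$

Suppose that $j_k$ has been chosen and is pending throughout $[a_k,a_{k-1})$, as is true for $k=0$. Set $u_k=v_{j_k}$. Let $A_k$ be the set of packets of $J_{i_k}$ that have rank at most $u_k$ and transmit during this interval.

If no member of $A_k$ has rank below $a_k-H$, stop with $m=k$. Otherwise, let $j_{k+1}$ be a member of least rank. It transmits at some slot $t\ge a_k$, so it is pending throughout $[a_{k+1},a_k)$. Arrival slots strictly decrease, so the construction ends. In both cases, every member of $A_k$ has its rank in $I_k$.

In every slot of $[a_k,a_{k-1})$ that is not short for $j_k$, each channel carries a member of $A_k$. These time intervals are disjoint. By Lemma 1, the packets of $\bigcup_kA_k$ therefore make at least $N\sum_k(\ell_k-R)$ transmissions. Each packet $j$ makes at most $(1+\delta)G_j$ of them, which proves (11).

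**Step 2: the probability of one walk.** Fix a walk, so that the sets $U_j$ are deterministic. Let $\theta'=\theta/(1+\delta)$. For a packet $j$ outside the walk,
$$\mathbb E\exp\{\theta G_j\mathbf 1[v_j\in U_j]\}=e^{\psi_j(U_j)}.$$
Each $\psi_j$ is nonnegative and subadditive. By independence and Markov's inequality, the probability of (11) is at most
$$\prod_{k=0}^m\pi_{j_k}(u_k)\exp\Big\{Y-\theta'N(\ell_k-R)+\sum_{j\in J_{i_k}}\psi_j(I_k)\Big\}.$$

Extend $I_0$ to the right until it ends at $a_{-1}-1$. It then has length at least $\ell_0$, and the lengths of all the $I_k$ telescope to $\sum_k\ell_k+H+m$. Since every $\mu_l+\eta/4\le\theta-3\eta/4$,
$$\sum_k\Big(\mu_{i_k}+\frac\eta4\Big)|I_k|\le\Big(\mu_i+\frac\eta4\Big)\ell_0+\Big(\theta-\frac{3\eta}4\Big)\sum_{k\ge1}\ell_k+\theta(H+m).$$
By (2) and (10), the probability of (11) is at most $e^{NZ}\prod_k\pi_{j_k}(u_k)$, where
$$Z=\theta H+\sum_{k=0}^m(\theta R+\theta+Y+\beta_k)-\Big(\theta'-\mu_i-\frac\eta4\Big)\ell_0-\Big(\theta'-\theta+\frac{3\eta}4\Big)\sum_{k\ge1}\ell_k.$$
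The quantity $Z$ depends on the walk only through its lengths.

**Step 3: summing over walks.** Fix $\ell_k$ and the walk up to index $k-1$. The next rank $u_k$ lies in $I=[a_{k-1}-\ell_k,a_{k-1})$. Concavity of the logarithm gives $\psi_j(I)\ge\Lambda_j\pi_j(I)\ge\theta\pi_j(I)$. Hence (2) and (10) imply
$$\sum_{j_k,u_k}\pi_{j_k}(u_k)\le\frac{N(\theta\ell_k+\beta_{k-1})}\theta\le\Big(1+\frac1\theta\Big)N\ell_k\,e^{N\beta_{k-1}}.$$

Apply this for $k=m,\dots,1$, use $\sum_{u_0}\pi_{j_0}(u_0)=1$, and then sum over the lengths. Each $\beta_k$ now appears at most twice in the exponent, and (1) gives $\theta-\theta'+2\delta\le\eta/4$. With $K=\theta R+\theta+Y+2B$, we obtain
$$\Pr(j_0\text{ misses})\le e^{N[\theta H+K-(\theta-\mu_i-\eta/2)D_i]}\sum_{m\ge0}\sigma^m, \tag{12}$$
where
$$\sigma=\Big(1+\frac1\theta\Big)\sum_{\ell\ge H}N\ell\,e^{N(K-\eta\ell/2)}.$$

**Step 4: choosing $H$.** Since $N\ell\le(4/\eta)e^{\eta N\ell/4}$,
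$$\sigma\le C_1e^{N(K-\eta H/4)},\qquad C_1=\frac{4(1+1/\theta)}{\eta(1-e^{-\eta/4})}.$$
Take $H=\lceil(4/\eta)(K+\ln(1+2C_1))\rceil$. Then $\sigma\le1/2$, so the series in (12) is at most 2.

Both $K$ and $H$ are $O(\ln(2N))$, with constants depending only on $\eta,\theta,Y,B$. Choose $C$ so that $(\eta/2)\,C\ln(2N)\ge\theta H+K+1$ for all $N$. For $D_i\ge C\ln(2N)$, inequality (12) gives (3). ∎

## Appendix E: Proof of Corollary 1

Regard the $N$ channels of each slot as $N$ consecutive slots of one channel. Replace each link $l$ by $X_l$ copies of reliability one, with period, offset and deadline multiplied by $N$. Two copies interfere if they come from the same link or from interfering links.

Take $\theta=Y=1$. Then every $\Lambda_l=1$ and every $\mu_i\le1-\eta$. Apply Lemmas 2(a) and 3 with one channel and with $\eta/2$ in place of $\eta$. If all $ND_i$ are large enough, every miss probability is less than one. The execution is deterministic, so no packet misses. Mapping back gives link $l$ its $X_l$ conflict-free transmissions in every window.

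Conversely, a clique with $T_l=D_l$ and total density above $N$ is overloaded. ∎

## Appendix F: Proof of Theorem 2

**Properties of $E$.** Let $h(b)=(1-b)\,d(r/(1-b)\|p)$. Convexity of $d$ gives $h(b)+b\lambda\ge d(r\|p)$, with equality at $b=0$. Thus $E(r,0)=d(r\|p)$.

We also have $h'(0)=-\ln\frac{1-r}{1-p}<0$, while $be^{-\tau/b}=o(b)$ as $b\to0$ for $\tau>0$. Thus $E(r,\tau)<d(r\|p)$ for $\tau>0$. Finally, $E$ is continuous in $\tau$, because the objective in (5) is jointly continuous and $b$ ranges over a compact set.

Let $n=\lfloor rND\rfloor$ and consider one window. At most one link uses each slot–channel pair, so we may attach an independent Bernoulli($p$) outcome to each pair. Since $\ln n=o(ND)$, it suffices to estimate the probability that some packet misses.

**Lower bound for every policy.** Let $b$ attain (5), taking $b=0$ if $\tau=0$. Put $k=\lfloor bD\rfloor$ and $n'=N(D-k)$. For large $D$ we have $0\le n-N\le n'$.

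If the first $n'$ outcomes contain exactly $n-N$ successes, at least $N$ packets are still pending after $D-k$ slots. By the standard binomial estimate, this has probability at least
$$\frac1{n'+1}\exp\Big\{-n'\,d\Big(\frac{n-N}{n'}\Big\|\,p\Big)\Big\}=e^{-(h(b)+o(1))ND}. \tag{13}$$
If $b=0$, we are done.

Otherwise, let $\phi=N^{-1/k}$, which tends to $e^{-\tau/b}<1$. Put $m_t=\lceil N\phi^t\rceil$, so that $m_0=N$ and $m_k=1$. Mark $N$ pending packets.

In the $t$-th remaining slot, wait until the policy has assigned the channels. Of the $m_{t-1}$ marked packets, keep marked the $m_t$ that received the fewest channels. Together they hold at most $Nm_t/m_{t-1}$ channels. Conditional on the past and on this assignment, they all remain undelivered with probability at least $e^{-\lambda Nm_t/m_{t-1}}$. Now
$$\sum_{t=1}^k\frac{m_t}{m_{t-1}}\le\sum_{t=1}^k\big(\phi+\phi^{k-t+1}\big)\le k\phi+\frac\phi{1-\phi}=\big(be^{-\tau/b}+o(1)\big)D.$$
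Multiplying these conditional probabilities by (13), some packet misses with probability at least $e^{-(E(r,\tau)+o(1))ND}$.

**A matching policy.** In each slot, divide the channels as evenly as possible among the pending packets, breaking ties by ID. Consider the event that some packet misses and exactly $k$ slots begin with fewer than $N$ pending packets. These are the last $k$ slots. Put $b=k/D$.

In the first $D-k$ slots, different successes deliver different packets, so there are at most $rND$ successes. For $b\le1-r/p$, the Chernoff bound gives this probability at most $e^{-h(b)ND}$. For larger $b$, bound it by one.

If $k\ge1$, condition on those slots, and let $m_0<N$ packets remain. Specify the delivery slot of each, or that it is never delivered. There are at most $(D+1)^N$ specifications, and each determines all channel assignments.

Let $m_t$ packets remain after $t$ further slots, where $m_k\ge1$. In the $t$-th of these slots, each packet holds at most $N/m_{t-1}+1$ channels. The number of transmissions that must fail is therefore at least
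$$\sum_{t=1}^k\Big[N-(m_{t-1}-m_t)\Big(\frac N{m_{t-1}}+1\Big)\Big]\ge N\sum_{t=1}^k\frac{m_t}{m_{t-1}}-N\ge NkN^{-1/k}-N,$$
where the last step is the arithmetic–geometric mean inequality.

Put $\tau_D=(\ln N)/D$, so that $N^{-1/k}=e^{-\tau_D/b}$. Values $b>1-r/p$ give no smaller exponent than $b=1-r/p$, because $h(1-r/p)=0$ and $be^{-\tau_D/b}$ increases with $b$. Summing over $k$, the probability of a miss is at most
$$(D+1)^{N+1}e^{\lambda N}e^{-E(r,\tau_D)ND}=e^{-(E(r,\tau)+o(1))ND}.\qquad∎$$

## Appendix G: Proof of Theorem 3

**(a)** The synchronous cell is among the networks of Definition 1. By Theorem 2, the upper limit of the exponent is at most $E(r,\tau)$. This equals $d(r\|p)$ for $\tau=0$ and is smaller for $\tau>0$.

Now let $\tau=0$ and take $\theta=\ln\frac{1-r}{1-p}$. Then $\Lambda(p,\theta)=\theta+\ln(p/r)$, so
$$\theta-r\Lambda(p,\theta)=d(r\|p).$$
In every network of Definition 1, the numbers in Lemma 2(a) therefore satisfy $\mu_i\le\theta-d(r\|p)$.

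Fix $0<\eta<d(r\|p)$ and $Y=\Lambda(p,\theta)$. Eventually $D\ge C\ln(2N)$, and Lemmas 2(a) and 3 give $\varepsilon^*\le e^{-(d(r\|p)-\eta)ND}$. Let $\eta\to0$.

**(b)** Let $\Psi(\theta)=\sum_sr_s\Lambda(p_s,\theta)$. This convex function is finite and differentiable for $\theta<\min_s\ln\frac1{1-p_s}$, and it tends to infinity at that endpoint. Also $\Psi'(0)=\sum_sr_s/p_s<1$. Hence the maximum in (6) is attained and positive. Lemmas 2(a) and 3 at the maximizing $\theta$ achieve it, as in part (a).

For the converse, take a synchronous cell with $\lfloor r_sND\rfloor$ links of each type $s$. Let $W$ be the sum of the $G_j$ over the packets of one window. If $W>ND$, some packet misses under every policy.

We have $(ND)^{-1}\ln\mathbb Ee^{\theta W}\to\Psi(\theta)$. This limit is finite near zero, lower semicontinuous, differentiable on the interior of its domain, and steep. Under these conditions, the Gärtner–Ellis theorem [18, Theorem 2.3.6] gives a large deviation principle for $W/(ND)$ with rate function $\Psi^*(x)=\sup_\theta\{\theta x-\Psi(\theta)\}$.

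Since $1>\Psi'(0)$, the function $\Psi^*$ is continuous at 1, and $\Psi^*(1)$ equals (6). Thus $\Pr(W>ND)\ge e^{-(\Psi^*(1)+o(1))ND}$. Dividing by the number of packets does not change the exponent. ∎
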